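\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}\huge{A Short Proof of Equilibrium Selection in Stag Hunts with Scouting}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} \citet{Kuhle2026} studies a Stag Hunt in which players scout each other's plans, may veto their execution, and tremble towards cooperation with a fixed probability. He shows that, as signal noise and the cost of delay vanish, the probability of the payoff-dominant outcome tends to one in every equilibrium. We prove this theorem, with the same bounds, by summing one geometric series over events that depend only on nature's draws. The proof needs no continuation values and no recursion over histories.}

\medskip
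\noindent\textbf{Keywords:} Stag Hunt, Scouting, Trembles, Equilibrium Selection

\noindent\textbf{JEL:} C72, C73

\section{Introduction}\label{Introduction}

A hunter who can call off the hunt does not need to predict his partner. He can bring stag gear every morning, go home whenever he sees rabbit nets, and wait. If his eyes do not deceive him, he is never caught with the wrong equipment, and the wait ends once chance supplies a willing partner.

This note turns that observation into a proof of the main theorem of \citet[Proposition 5]{Kuhle2026}, which bounds the payoffs and the probability of cooperation in all equilibria of a Stag Hunt with scouting and trembles. The obstacle is that the opponent's strategy may depend on the past in an arbitrary way. We avoid it by counting only those realizations of trembles and signal errors on which waiting succeeds \textit{whatever the opponent does}. These realizations alone deliver Kuhle's bound.

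\textit{Organization:} Section \ref{Literature} compares our argument with earlier work, and Section \ref{Model} describes the game. Section \ref{Selection} states the theorem and gives the entire proof, which Section \ref{Diagram} illustrates. Section \ref{Extensions} applies the same argument to dependent trembles and to costly forcing. Section \ref{Discussion} closes with open questions.

\section{Related Literature}\label{Literature}

The protocol goes back to \citet{Kuhle2024}. The selection theorem, and the only earlier proof of it that we know, are due to \citet{Kuhle2026}. That proof has three parts: (i) a player deviates to a screening strategy, (ii) a lemma bounds the value of this deviation, and (iii) an accounting inequality turns the payoff bound into a probability bound. We take (i) and (iii) from Kuhle, along with his observation that no strategy can suppress trembles. Our contribution is to dispense with the lemma, which carries the technical work.

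The lemma assigns to each joint history a probability that the opponent cooperates and a continuation value. It derives a recursive inequality between them, uses monotonicity to substitute a uniform bound for the probability, takes an infimum over histories, and solves for that infimum. None of these steps appears below. Kuhle does sum a geometric series against one particular stationary opponent (his Proposition 3). We show that, with a suitable choice of events, a single series serves for all opponents.

Two further ideas are borrowed. Bounding payoffs in every equilibrium by letting a player imitate a perturbation is the method of \citet{FudenbergLevine1989} and, for games of common interest, of \citet{AumannSorin1989}. In those papers imitation works through the opponent's beliefs, which play no role here. Fixing all random draws in advance and arguing realization by realization is a standard coupling device; see \citet{Lindvall1992}.

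\section{Stag Hunt with Scouting}\label{Model}

We use the game of \citet{Kuhle2026}, whose payoffs appear in Table \ref{Payoffs}.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cc}
 & $A$ & $B$\\ \hline
$A$ & $a,a$ & $c,d$\\
$B$ & $d,c$ & $b,b$
\end{tabular}
\caption{Payoffs from executed plans, where $a>d>b>c>0$.}\label{Payoffs}
\end{table}

\noindent Each iteration $t=0,1,2,\dots$ has three stages:
\begin{enumerate}
\item \textit{Preparation:} Players $i=1,2$ simultaneously prepare $A$ or $B$.
\item \textit{Scouting:} Player $i$ sees a signal, $\hat A$ or $\hat B$, of the other's preparation. For either preparation, it is correct with probability $\pi_i\in(1/2,1)$, where $\pi_1=p$ and $\pi_2=q$.
\item \textit{Execution or Revision:} Each player chooses to execute or to revise. If both execute, play ends with the payoffs of Table \ref{Payoffs} multiplied by $\delta^t$, where $\delta\in(0,1)$. Otherwise the next iteration begins. Endless revision pays zero.
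\end{enumerate}

A player \textit{screens} in an iteration if he prepares $A$, executes after $\hat A$, and revises after $\hat B$. In each iteration, each player \textit{trembles} with probability $\varepsilon\in(0,1)$, which means that nature makes him screen. Trembles and signal errors are mutually independent across players and iterations. Strategies may be random and may depend on a player's entire private history.

For each iteration, nature thus tosses four independent coins, which decide who trembles and whose signal is correct. Their odds do not depend on play. We may therefore let nature toss them all at the outset, unobserved, including those for iterations that are never reached.

\section{Waiting for a Tremble}\label{Selection}

Fix a Player $i$, and call an iteration \textit{lucky} if his opponent trembles and both signals are correct. This has probability $g:=pq\varepsilon$. Let
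\[
\Lambda_i:=\frac{ag}{1-\delta(\pi_i-g)}=\frac{a\,\pi_i\pi_{-i}\varepsilon}{1-\delta+\delta(\pi_i\pi_{-i}\varepsilon+1-\pi_i)},
\]
which is the constant that Kuhle denotes by $\Lambda_i(\pi_{-i}\varepsilon)$.

\begin{prop}[Kuhle's Selection Theorem]\label{Main}
In every Nash equilibrium, and hence in every Perfect Bayesian Equilibrium, whether stationary or not, each Player $i$'s payoff $U_i^*$ and the probability $P$ that play ends in $(A,A)$ satisfy
\[
U_i^*\ge\Lambda_i\qquad\text{and}\qquad P\ge\frac{\Lambda_i-d}{a-d}.
\]
For fixed $\varepsilon$, these bounds tend to $a$ and to $1$ as $p,q,\delta\to1$.
\end{prop}

\begin{proof}
Let $E_t$ be the event that $t$ is the first lucky iteration and that all of Player $i$'s earlier signals are correct. These events are disjoint. In each iteration, the probability that his signal is correct but the iteration is not lucky is $\pi_i-g$, so $\Pr(E_t)=(\pi_i-g)^t g$.

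Let Player $i$ deviate to screening in every iteration, so that his own trembles change nothing. On $E_t$, he vetoes every $B$ that his opponent prepares before iteration $t$. If iteration $t$ is reached, both players prepare $A$, see $\hat A$, and execute. Thus play ends in $(A,A)$ no later than iteration $t$, and he earns at least $\delta^ta$. Payoffs are never negative and the deviation cannot be profitable, so
\[
U_i^*\ \ge\ \sum_{t=0}^\infty\delta^ta\,(\pi_i-g)^tg\ =\ \Lambda_i .
\]
Every outcome other than $(A,A)$ pays at most $d$, so $U_i^*\le aP+d(1-P)$, which gives the bound on $P$. Finally, $g$ and $1-\delta(\pi_i-g)$ both tend to $\varepsilon$, so $\Lambda_i\to a$.
\end{proof}

\begin{rem}[Information]
The proof never refers to what the opponent knows. It applies unchanged if, for example, all past preparations, signals, and vetoes are public.
\end{rem}

\section{Diagrammatic Illustration}\label{Diagram}

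Figure \ref{Coins} shows a realization in $E_3$. The opponent is free to choose in iterations 0 and 2. There he can bring the outcome $(A,A)$ forward by cooperating, but he can neither replace it by another outcome nor push it beyond iteration 3. The actual stopping time depends on his strategy and may be complicated. The deadline depends only on the coins, and the proof uses only the deadline.

\begin{figure}[htbp]
\centering\small
\begin{tabular}{lcccc}
\toprule
Iteration & 0 & 1 & 2 & 3 (lucky)\\
\midrule
Player $i$'s signal is correct & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$\\
Opponent's signal is correct & $\bullet$ & $\circ$ & $\bullet$ & $\bullet$\\
Opponent trembles & $\circ$ & $\bullet$ & $\circ$ & $\bullet$\\
\midrule
Result, if reached & $(A,A)$ or & revision & $(A,A)$ or & $(A,A)$\\
 & revision & & revision & \\
\bottomrule
\end{tabular}
\caption{Nature's coins ($\bullet$ for yes, $\circ$ for no) and the possible results when Player $i$ screens.}\label{Coins}
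\end{figure}

\section{Dependent Trembles and Forced Executions}\label{Extensions}

This section records two by-products of the argument. Their proofs are in Appendix \ref{Appendix}.

\textit{Dependent Trembles.} Kuhle's lemma assumes that the opponent's probability of cooperating is bounded away from zero at every history. A deadline requires only a single tremble.

\begin{prop}[One Tremble Suffices]\label{Dependent}
Suppose that nature draws both players' sequences of trembles at the outset from an arbitrary joint distribution, independently of the signal errors. Suppose also that the first iteration $S$ in which Player $-i$ trembles is finite with probability one. Then, in every Nash equilibrium, the two bounds of Proposition \ref{Main} hold for Player $i$ with $\Lambda_i$ replaced by $apq\,\mathbb{E}\big[(\delta\pi_i)^S\big]$. For a fixed distribution of trembles, they tend to $a$ and to $1$ as $p,q,\delta\to1$.
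\end{prop}

\textit{Forced Executions.} We now return to independent trembles and, following \citet[Section 8]{Kuhle2026}, add a third option to Stage 3. A player who does not tremble may \textit{force}: he pays $\tau\ge0$ at that time, and the current plans are executed regardless of his opponent's choice. Here we use the requirement of Perfect Bayesian Equilibrium that, at each information set, a player's continuation strategy be optimal given his beliefs. Kuhle's Proposition 7 obtains selection for $\tau>d$. Since a lucky iteration ends play even if earlier signals were false, a lower cost is enough.

\begin{prop}[A Lower Forcing Cost]\label{Forcing}
Let $\kappa:=\frac{\delta g}{1-\delta+\delta g}$. If $\tau>d-\kappa c$, then the bounds of Proposition \ref{Main} hold in every Perfect Bayesian Equilibrium of the game with forcing. The condition is met for all $\tau\ge d$. For fixed $\varepsilon$ and fixed $\tau>d-c$, it is met once $\delta$ is close enough to one.
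\end{prop}

\section{Discussion}\label{Discussion}

Selection rests on two facts that hold realization by realization: (i) while a screening player's signals are correct, his veto blocks every outcome except $(A,A)$, and (ii) a lucky iteration ends play. Kuhle's constant $\Lambda_i$ is the value of receiving $a$ at the first lucky iteration, forfeited if the player misreads a signal before then.

The questions on persistent perturbations and forcing costs raised by \citet{Kuhle2026} are only partly answered here. Proposition \ref{Dependent} allows persistence, but it does not cover permanent types under which each player has a positive probability of never trembling. Proposition \ref{Forcing} is silent on $\tau\le d-c$, and we do not claim that its threshold is sharp.

\appendix
\section{Proofs of the Results in Section \ref{Extensions}}\label{Appendix}

\begin{proof}[Proof of Proposition \ref{Dependent}]
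Redefine $E_t$ as the event that $S=t$, that both signals in iteration $t$ are correct, and that all of Player $i$'s earlier signals are correct. These events are disjoint, and $\Pr(E_t)=\Pr(S=t)\,pq\,\pi_i^t$. On $E_t$, iteration $t$ is lucky and Player $i$ misreads no earlier signal, so screening earns at least $\delta^ta$, as in the proof of Proposition \ref{Main}. Summing over $t$ gives $U_i^*\ge apq\,\mathbb{E}[(\delta\pi_i)^S]$, and $U_i^*\le aP+d(1-P)$ gives the bound on $P$. Since $S$ is finite with probability one, the expectation tends to one by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Forcing}]
Take any Stage-3 information set of a player who has prepared $B$, and discount payoffs to the current iteration. Forcing earns at most $d-\tau$. Suppose instead that he revises now and screens from then on. Let $L\ge1$ be the number of iterations until the next one that is lucky for him. Future coins are independent of the past, so $\Pr(L=k)=g(1-g)^{k-1}$ whatever his beliefs. Play ends at most $L$ iterations from now, and every execution pays at least $c$. He therefore earns at least $c\,\mathbb{E}[\delta^L]=\kappa c>d-\tau$. Hence no equilibrium strategy forces after preparing $B$, on or off the equilibrium path.

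Against such a strategy, a screening player's veto still blocks every $B$ that he detects, a lucky iteration still ends play, and he pays no forcing cost. He thus earns at least $\delta^ta$ on the event $E_t$ of Proposition \ref{Main}, and never less than zero, so $U_i^*\ge\Lambda_i$. The inequality $U_i^*\le aP+d(1-P)$ remains valid because $\tau\ge0$. The last two claims follow because $\kappa>0$ and because $g>\varepsilon/4$ implies $\kappa\to1$ as $\delta\to1$.
\end{proof}

\end{document}
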